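# The Set of Markovian Traffic Equilibria with Given Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally robust Markovian traffic equilibrium assumes that only the marginal distributions of the link errors are known, and predicts the flow of one extremal joint distribution. We determine all the equilibria that this information allows. Suppose that errors are independent across nodes and that their marginals have densities and mean zero. We show that a routing is an equilibrium for some dependence structure if and only if its reduced costs satisfy three local conditions of Wardrop type. With exponential marginals and one scale per node, the conditions form a linear program. With link specific scales, testing them is NP-hard, and the worst total travel time is NP-hard to compute even with a single scale. Nevertheless, the set of equilibria decomposes over the nodes as the errors become small. This holds for marginals with positive density on a right half-line or the whole line, near a regular Wardrop equilibrium with unique destination flows. The sharp bounds on a link flow then follow, to first order, from one linear system and one small problem per node and destination.

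**Keywords:** Markovian traffic equilibrium, marginal distributions, copula, submodularity, sharp bounds

## 1 Introduction

Traffic equilibrium models turn assumptions about users into predictions of link flows. In the model of Wardrop (1952), users perceive costs exactly. In the Markovian traffic equilibrium (MTE) of Akamatsu (1996) and Baillon and Cominetti (2008), they choose one link at a time and perceive its cost with a random error. The prediction then depends on the joint distribution of the errors at every node, which a planner seldom knows.

Ahipaşaoğlu, Arıkan and Natarajan (2019) therefore specify only the marginals. Their model, MTE-MDM, selects at each node the copula that minimizes the expected perceived cost. It is robust in this objective value, but its flows are those of a single copula. Their simulations show that other copulas give different flows, and they ask for which dependence structures the model is accurate.

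Behind this lies a more basic question: *which flows can occur at all, given the marginals?* A guarantee on flows that rests on the marginals alone is a statement about this set. The set is hard to describe for two reasons. The unknown at each node is infinite dimensional, and it affects other nodes through both expected costs and congestion. The main contributions of this paper are the following.

**(a)** At a single node, we give a formula for the sharp bound on the expectation of any integrable function of the chosen link and its utility (Theorem 1). The attainable choice probabilities form the base polytope of an explicit submodular function.

**(b)** We characterize all equilibria consistent with given marginals that have densities (Theorem 2). The network may have cycles, congestion and many destinations.

**(c)** We locate a boundary of tractability within the exponential family (Theorem 3). With one scale per node, for which MTE-MDM is the nested recursive logit model, a routing can be tested in polynomial time to any tolerance. With link specific scales, the test is NP-hard. Bounding total travel time sharply is NP-hard even with one scale.

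**(d)** We determine the set of equilibrium flows to first order in the size of the errors (Theorem 4). This requires a regular Wardrop equilibrium and a support condition, but no parametric form. The limit is a Minkowski sum with one term for each node and destination, so the global optimization over copulas separates.

Proofs are in Appendix A.

## 2 Markovian Choice with an Unknown Copula

### 2.1 Notation

Let $(N,A)$ be a directed network, with parallel links allowed. Link $a$ has tail $i(a)$ and head $j(a)$. Users with destination $d$ travel in a subnetwork in which no link leaves $d$ and $d$ can be reached from every node. The demand from $i$ to $d$ is $h_i^d\ge0$. Link $a$ has cost $t_a=\tau_a(f_a)$ at flow $f_a$, and is perceived to cost $t_a-\tilde\epsilon_a^d$. We write $\bar F=1-F$ for a distribution function $F$, and $p(S)=\sum_{a\in S}p_a$. The following assumptions hold throughout.

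**A1** Errors are drawn independently at different nodes and at different visits to a node.

**A2** The error $\tilde\epsilon_a^d$ has a known distribution $F_a^d$, with a density and mean zero. The joint distribution $\theta_{id}$ of the errors on the links leaving $i$ is otherwise arbitrary.

**A3** Each $\tau_a$ is continuous and strictly increasing, and $\underline t=\min_a\tau_a(0)>0$.

### 2.2 Literature Review

Baillon and Cominetti (2008) formulate the MTE for a known joint distribution. Tractable instances include the recursive logit model (Fosgerau et al., 2013), its nested version (Mai et al., 2015) and network extreme value models (Oyama et al., 2022). MTE-MDM builds on the marginal distribution model of Natarajan et al. (2009) and Mishra et al. (2014). Yao and Zhang (2026) extend the MTE to general perturbed utilities. Each of these models fixes one choice rule at each node.

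For variables with given marginals, Lai and Robbins (1976) bound the maximum, and the bounds of Makarov (1981) give the range of a binary choice probability. Padmanabhan et al. (2021) and Lin et al. (2026) bound optimal values and order statistics. An equilibrium depends on the value of the maximum and on the alternative that attains it, so we need both jointly. Our starting point, Lemma 1, is a version with ties of a characterization from the theory of competing risks (Peterson, 1976; Crowder, 1991; Bedford and Meilijson, 1997). There the marginals are the unknown. We fix them and show that the resulting set is one to which the greedy algorithm of Edmonds (1970) applies.

Sets of predictions also arise under bounded rationality (Mahmassani and Chang, 1987) and in econometrics. Haile et al. (2008) show that quantal response equilibrium can match any behavior when the errors are unrestricted. Norets and Tang (2014) treat dynamic binary choice with an unknown distribution, and Christensen and Connault (2023) vary the distribution within a divergence ball. To our knowledge, the set of traffic equilibria with given marginals has not been characterized before.

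### 2.3 The Set of Equilibria

A *routing* $p$ assigns to each node $i$ and destination $d$ a probability vector $p_i^d$ on the outgoing links, such that $d$ is reached with probability one from every node. It determines flows and costs by

$$n_i^d=h_i^d+\sum_{a:\,j(a)=i}x_a^d,\qquad x_a^d=n_{i(a)}^dp_a^d,\qquad f_a=\sum_dx_a^d,\qquad t_a=\tau_a(f_a).$$

Given potentials $w$ with $w_d^d=0$, the *reduced costs* are $\rho_a^d=t_a+w^d_{j(a)}-w^d_{i(a)}$.

**Definition 1.** A routing $p$ is an equilibrium for $\theta=(\theta_{id})$ if there are potentials such that, for all $d$ and $i\ne d$,

$$w_i^d=\mathbb E_{\theta_{id}}\Big[\min_{a:\,i(a)=i}\{t_a-\tilde\epsilon_a^d+w_{j(a)}^d\}\Big],\tag{1}$$

and $p_i^d$ is the distribution of a minimizer, with ties broken in any way. The set of routings that are equilibria for some $\theta$ is $\mathcal E$, and the set of their link flows is $\mathcal F$.

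Ties must be allowed because copulas can be singular. The next result shows that they only add limit points.

**Proposition 1.** *Each $\theta$ has at most one equilibrium link flow. Suppose that every absolutely continuous $\theta$ has an equilibrium, as is the case on acyclic networks. Then the link flows of these equilibria are dense in $\mathcal F$.*

## 3 Choice at a Single Node

Consider $m$ alternatives whose utilities have distributions $G_1,\dots,G_m$, with densities $g_j$ and finite means. A *choice pair* $(X,J)$ consists of a random vector $X$ with these marginals and a random index $J$ with $X_J=\max_jX_j$.

Let $G_*=\min_jG_j$. Let $\Gamma$ be the measure on $\Omega=\{1,\dots,m\}\times\mathbb R$ whose restriction to $\{j\}\times\mathbb R$ is $G_j$. Points of $\Omega$ are written $(j,x)$.

**Lemma 1.** *A probability measure $\mu$ on $\Omega$ is the law of $(J,X_J)$ for a choice pair if and only if $\mu\le\Gamma$ and $\mu\{x>z\}\ge1-G_*(z)$ for all $z$.*

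For a Borel set $B\subseteq\Omega$, define

$$R(B)=\inf_{z\in\mathbb R}\big\{\Gamma(B\cap\{x>z\})+G_*(z)\big\}.\tag{2}$$

For a set $S$ of alternatives, we write $R(S)$ for $R(S\times\mathbb R)$.

**Theorem 1.**

*(a) For every $\Gamma$-integrable $\psi$, the maximum of $\mathbb E\,\psi(J,X_J)$ over all choice pairs is*

$$\int_0^\infty R\{\psi>s\}\,ds-\int_{-\infty}^0\big(1-R\{\psi>s\}\big)\,ds.\tag{3}$$

*(b) The function $R$ is submodular. A probability vector $p$ is the law of $J$ for some choice pair if and only if $p(S)\le R(S)$ for all $S$. Equivalently,*

$$\sum_j\min\{p_j,\bar G_j(z)\}\ge\max_j\bar G_j(z)\quad\text{for all }z.\tag{4}$$

*(c) For such a $p$, the values of $\mathbb EX_J$ over choice pairs with $J\sim p$ fill the interval $[L(p),U(p)]$, where*

$$U(p)=\sum_j\int_{1-p_j}^1G_j^{-1}(s)\,ds,\qquad L(p)=\sup_{c\in\mathbb R^m}\{c\cdot p-\Psi(c)\},$$

*and $\Psi(c)$ is the value of (3) for $\psi(j,x)=c_j-x$.*

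The choice $\psi=x$ gives the value of the marginal distribution model, and $\psi=-x$ gives the comonotone bound. For $m=2$, the indicator of an alternative gives Makarov's bound. The function $\Psi$ is a one dimensional integral, with

$$R\{c_j-x>s\}=\inf_z\Big\{\sum_j\big(G_j(c_j-s)-G_j(z)\big)^++G_*(z)\Big\}.$$

### 3.1 Special Case: A Common Log-Concave Marginal

The lower endpoint simplifies when the errors at a node share a log-concave density. This covers Gumbel, normal, logistic and exponential errors with a node specific scale. By an exponential error of scale $\sigma$ we mean $\sigma(Z-1)$, where $Z$ is standard exponential.

**Proposition 2.** *Let $G_j$ be the law of $\tilde\epsilon-\rho_j$, where $\tilde\epsilon$ has mean zero and a log-concave density, and let $\rho_1=\min_j\rho_j$. Then $L(p)=-\rho_1$ for every $p$ satisfying (4). If $\tilde\epsilon$ is exponential with scale $\sigma$, then (4) holds if and only if $p_j\le e^{-(\rho_j-\rho_1)/\sigma}$ for all $j$.*

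## 4 Markovian Traffic Equilibria with Given Marginals

We now return to the network. At a node $i$ and destination $d$, we drop the superscript and let $a,b$ range over the links leaving $i$. Put

$$H_i(p_i)=\sum_a\int_{1-p_a}^1F_a^{-1}(s)\,ds,$$

and let $\Psi_i(c;\rho)$ be the function $\Psi$ for the utilities $\tilde\epsilon_a-\rho_a$.

**Theorem 2.** *Under A1–A3, a routing $p$ belongs to $\mathcal E$ if and only if there are potentials whose reduced costs satisfy, for all $d$ and $i\neq d$,*

$$\sum_a\min\{p_a,\bar F_a(z+\rho_a)\}\ge\max_b\bar F_b(z+\rho_b)\quad\text{for all }z,\tag{W1}$$

$$\sum_ap_a\rho_a\le H_i(p_i),\tag{W2}$$

$$c\cdot p_i\le\Psi_i(c;\rho)\quad\text{for all }c.\tag{W3}$$

*These conditions imply $\rho\ge0$. At a node whose links share a log-concave marginal, (W3) can be replaced by $\rho_a\ge0$ for all $a$.*

Wardrop's conditions are $\rho\ge0$ and $\sum_ap_a\rho_a=0$. Condition (W2) replaces this zero by a budget $H_i$, and (W1) limits how the budget can be spread over the links. MTE-MDM spends the whole budget at every node.

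**Corollary 1.** *Suppose that the links leaving each node $i$ have exponential errors with a common scale $\sigma_i$. Then $p\in\mathcal E$ if and only if, for each destination, the following system has a solution $w$:*

$$\rho_a\ge0,\qquad\rho_a-\rho_b\le-\sigma_i\ln p_a,\qquad\sum_ap_a\rho_a\le-\sigma_i\sum_ap_a\ln p_a.\tag{5}$$

*Here $i$ ranges over the nodes, $a$ and $b$ leave $i$, and the middle inequality is omitted when $p_a=0$.*

The system is jointly linear in $(w,t,\sigma)$. Hence the costs and positive scales that can explain an observed routing under some copula are also described by a linear program.

For general marginals, Theorem 2 gives a convex outer bound. Let $\bar f$ be the Wardrop link flow.

**Corollary 2.** *Every $p\in\mathcal E$ satisfies*

$$\sum_a\int_0^{f_a}\tau_a(s)\,ds-\sum_{i,d}n_i^dH_i^d(p_i^d)\le\sum_a\int_0^{\bar f_a}\tau_a(s)\,ds.$$

The left side is the convex function of $(x,n)$ that MTE-MDM minimizes (Ahipaşaoğlu et al., 2019, Proposition 4). Thus one explicit sublevel set of that function contains the equilibria of all copulas.

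## 5 Algorithms and Complexity

Since (5) contains logarithms, we allow a tolerance $\eta>0$. A *test* receives a rational routing $p$, its rational link costs $t$, and rational scales. It must accept if $p\in\mathcal E$. It must reject if (W1)–(W3) cannot be met even after each $t_a$ is changed by at most $\eta$, separately for each destination.

**Theorem 3.** *Let all marginals be exponential.*

*(a) If the links leaving each node share a scale, there is a test that runs in time polynomial in the input size and $\log(1/\eta)$.*

*(b) With link specific scales, testing is NP-hard for some fixed $\eta>0$.*

*(c) If all scales equal one, it is NP-hard to compute $\sup_{f\in\mathcal F}\sum_af_a\tau_a(f_a)$ with additive error $1/20$.*

*Parts (b) and (c) hold for acyclic networks with one destination, affine costs and at most three links leaving each node.*

For other log-concave marginals, (W1) need not be linear, but the conditions remain monotone. This gives an iteration that rejects every routing outside $\mathcal E$ in finitely many steps.

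**Proposition 3.** *Suppose that the links leaving each node share a log-concave marginal. Fix a routing and a destination. The conditions of Theorem 2 can be written as $w_d=0$ and $w\ge T(w)$, with $T$ nondecreasing. Let $w^{(0)}$ solve (W2) with equality and $w_d^{(0)}=0$, and set $w^{(k+1)}=\max\{w^{(k)},T(w^{(k)})\}$. The conditions can be met if and only if every iterate is bounded above by the shortest path distances under $t$.*

## 6 Sharp Bounds for Small Errors

The hardness in Theorem 3(c) arises because one copula affects the choices at many upstream nodes, in a network with almost no congestion. We now show that this interaction becomes linear when the errors are small relative to congestion. Multiply all errors by $\lambda>0$ and let $\mathcal F_\lambda$ be the resulting set of link flows. We use the support condition of Ahipaşaoğlu et al. (2019).

**A4** Each marginal density is positive on an interval $(\underline\epsilon,\infty)$, where $\underline\epsilon\ge-\infty$, and is zero elsewhere.

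Let $\bar x$ be a Wardrop equilibrium in destination flows. Let $\bar t$ be its costs, $\bar w$ its shortest path distances and $\bar\rho$ its reduced costs. A link is *used* for $d$ if $\bar x_a^d>0$, and a node is used for $d$ if a used link leaves it. At a used node, $\bar p_i^d$ denotes the split among the used links.

**Definition 2.** The Wardrop equilibrium is *regular* if:

1. its destination flows $\bar x$ are unique;
2. every link with $\bar\rho_a^d=0$ that leaves a node used for $d$ is itself used for $d$;
3. on each used link, $\tau_a$ is differentiable at $\bar f_a$, with derivative $\tau'_a>0$.

The first condition is automatic with one destination, and is a real restriction with several. The second is strict complementarity.

Let $\mathcal C$ be the space of vectors $y=(y^d_a)$ in which each $y^d$ is a circulation on the links used for $d$. Define

$$\Pi r=\operatorname*{argmin}_{y\in\mathcal C}\Big\{\frac12\sum_a\tau_a'\Big(\sum_dy_a^d\Big)^2-r\cdot y\Big\}.\tag{6}$$

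Under regularity, $\Pi$ is a symmetric linear map. It is the usual linear response of a Wardrop equilibrium to link subsidies (see Tobin and Friesz, 1988).

For each used node, let $Q_i^d$ be the set of vectors $r$, indexed by its used links, for which (W1)–(W3) hold with $\rho=r$, $p_i=\bar p_i^d$ and the unscaled marginals of those links. This set is nonempty and compact.

**Theorem 4.** *Assume A1–A4 and a regular Wardrop equilibrium. Then $\mathcal F_\lambda$ is nonempty for small $\lambda$, and as $\lambda\to0$,*

$$\frac{\mathcal F_\lambda-\bar f}{\lambda}\longrightarrow\Big\{\sum_d(\Pi r)^d:\ r_i^d\in Q_i^d\text{ at every used node}\Big\}$$

*in Hausdorff distance. The limit is unchanged if only absolutely continuous $\theta$ are allowed. In particular, let $c\in\mathbb R^A$ and $\pi=\Pi\hat c$, where $\hat c^d_a=c_a$. Then*

$$\sup_{f\in\mathcal F_\lambda}c\cdot f=c\cdot\bar f+\lambda\sum_{(i,d)\text{ used}}\ \max_{r\in Q_i^d}\pi_i^d\cdot r+o(\lambda).\tag{7}$$

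Each maximization in (7) has as many variables as the node has used links. In the setting of Corollary 1, it is a linear program. Total travel time is covered by taking $c$ to be the vector of marginal social costs at $\bar f$.

**Corollary 3.** *In Theorem 4, suppose that the links leaving each node share a log-concave marginal and that $\pi\ne0$. Then $c\cdot(f-\bar f)$ takes both signs on $\mathcal F_\lambda$ for all small $\lambda$.*

In this setting, the marginals limit the size of the departure from Wardrop equilibrium, but its direction depends on the copula.

To illustrate, take unit demand on two parallel links with costs $1+f_1$ and $1.6+f_2$, and exponential errors of scale $\lambda$. Then $\bar f_1=0.8$. By (5), the equilibria are exactly the flows with

$$\lambda\ln f_2\le2(f_1-0.8)\le-\lambda\ln f_1.$$

To first order, $f_1-0.8$ ranges from $-0.805\lambda$ to $0.112\lambda$. MTE-MDM predicts $-0.693\lambda$. The range due to the copula is therefore wider than the whole correction that the model makes to the Wardrop flow.

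## 7 Conclusion

We have characterized the Markovian traffic equilibria that are consistent with given marginals. The characterization is linear for exponential errors with node specific scales, and is NP-hard to test with link specific scales. Sharp bounds are hard to compute in general, but separate over nodes to first order near a regular Wardrop equilibrium. Two questions remain open here. Our test needs choice probabilities for each destination, and we have not treated aggregate link counts. We also do not determine the limit in Theorem 4 when the Wardrop destination flows are not unique.

## A Proofs

### A.1 Proof of Lemma 1

Necessity follows from $\mathrm P(J=j,X_j\in\cdot)\le G_j$ and $X_J\ge X_k$ for all $k$.

For sufficiency, draw $(J,Y)$ from $\mu$. Let $\mu_k=\mathrm P(J=k,Y\in\cdot)$ and let $\nu$ be the law of $Y$. The measures $\nu-\mu_k$ and $G_k-\mu_k$ are nonnegative and have the same mass. Every upper tail of the first is at least that of the second. The increasing map $T_k$ that carries the first to the second therefore satisfies $T_k(y)\le y$ almost surely.

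Set $X_k=Y$ if $J=k$, and $X_k=T_k(Y)$ otherwise. Then $X_k\sim G_k$ and $X_J=Y=\max_kX_k$. □

### A.2 Proof of Theorem 1

The function $R$ is nondecreasing, with $R(\emptyset)=0$, $R(\Omega)=1$ and $R\le\Gamma$. For $z\le z'$, a pointwise comparison of indicators gives

$$\Gamma(B\cap\{x>z\})+\Gamma(B'\cap\{x>z'\})\ge\Gamma(B\cap B'\cap\{x>z\})+\Gamma((B\cup B')\cap\{x>z'\}).$$

Add $G_*(z)+G_*(z')$ to both sides. The right side is then at least $R(B\cap B')+R(B\cup B')$. The case $z>z'$ is symmetric, so $R$ is submodular.

Call $\mu$ *feasible* if it satisfies Lemma 1. Take a finite partition $(B_l)$ of $\Omega$ and a probability vector $q$. Any $\mu\le\Gamma$ with $\mu(B_l)=q_l$ satisfies

$$\mu\{x>z\}\le\sum_l\min\{q_l,\Gamma(B_l\cap\{x>z\})\}.\tag{8}$$

If $q_l\le\Gamma(B_l)$ for all $l$, one measure attains equality for every $z$. It takes from each $B_l$ the part of mass $q_l$ with the largest values of $x$.

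The right side of (8) is the minimum over $S$ of $1-q(S)+\Gamma(\bigcup_{l\in S}B_l\cap\{x>z\})$. Hence it is at least $1-G_*(z)$ for all $z$ if and only if

$$q(S)\le R\Big(\bigcup_{l\in S}B_l\Big)\quad\text{for all }S.\tag{9}$$

These inequalities imply $q_l\le\Gamma(B_l)$. So (9) describes exactly the vectors $(\mu(B_l))_l$ with $\mu$ feasible. The partition by alternatives gives (b).

By Edmonds (1970), a linear function is maximized on the base polytope (9) as follows: order the cells by decreasing weight and give each its increment of $R$. This proves (a) for simple $\psi$.

Both sides of (a) are 1-Lipschitz in $\psi\in L^1(\Gamma)$. For the supremum, this follows from $\mu\le\Gamma$. For (3), it follows from $|R(B)-R(B')|\le\Gamma(B\triangle B')$. Thus the formula extends to all integrable $\psi$. The supremum is attained because the feasible densities $d\mu/d\Gamma$ form a convex, weak-star compact subset of $L^\infty(\Gamma)$.

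It follows that the set $\mathcal K$ of attainable pairs $(p,\mathbb EX_J)$ is compact and convex, so its fiber over $p$ is an interval. The measure attaining (8) has the largest mean, which is $U(p)$. The lower boundary of $\mathcal K$ is a closed convex function of $p$ whose conjugate is $\Psi$. It therefore equals $L$. □

### A.3 Proof of Proposition 1

Call a joint law with marginals $G_j$ *full* if it has a density that is positive almost everywhere on $\prod_j\{g_j>0\}$. A full law has no ties.

**Lemma 2.** *For every choice pair $(X,J)$, there are full laws that converge weakly to the law of $X$, and whose choice probabilities and expected maxima converge to those of $(X,J)$.*

*Proof.* Let $Y=X+\gamma(e_J+\xi)$, where $e_J$ is a unit vector and $\xi$ is independent and uniform on $[0,1/2]^m$. Then $Y$ has a density and $J$ is its unique maximizer. Translation is continuous in $L^1$, so the density $\hat g_k$ of $Y_k$ tends to $g_k$ in $L^1$ as $\gamma\to0$.

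Multiply the density of $Y$ by $(1-\gamma)\prod_k\min\{1,g_k(y_k)/\hat g_k(y_k)\}$. This removes a mass $\delta$ with $\gamma\le\delta\le\gamma+\sum_k\|\hat g_k-g_k\|_1$, and leaves marginal densities at most $(1-\gamma)g_k$. Add $\delta$ times the product of the normalized missing marginals. The result is full and is within total variation distance $\delta$ of the law of $Y$. Expected maxima converge by uniform integrability, since the marginals are fixed. □

Potentials cancel on circulations. Thus any two flows with the same demands, and any two sets of potentials, satisfy

$$(f-f')\cdot(t-t')=\sum_d(x^d-x'^d)\cdot(\rho^d-\rho'^d).\tag{10}$$

Let $p,p'$ be equilibria for $\theta,\theta'$. Suppose that their errors can be coupled at every node with $\mathbb E\max_a|\tilde\epsilon_a-\tilde\epsilon_a'|\le\delta$. If $J$ is the choice under $p$, then (1) gives $\mathbb E(\tilde\epsilon_J-\rho_J)=0$ and $\mathbb E(\tilde\epsilon_J'-\rho_J')\le0$. Hence $p_i\cdot(\rho_i-\rho'_i)\le\delta$, and likewise $p'_i\cdot(\rho'_i-\rho_i)\le\delta$. Multiplying by $n_i$ and $n'_i$ and using (10), we obtain

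$$(f-f')\cdot(t-t')\le\delta(\|f\|_1+\|f'\|_1).\tag{11}$$

Taking $\delta=0$ proves uniqueness.

Now fix $f'$ and $\gamma>0$. Every term on the left of (11) is nonnegative. If $\|f-f'\|_\infty\ge\gamma$, the left side is at least $c_\gamma\|f-f'\|_\infty$ for a constant $c_\gamma>0$. This contradicts (11) for small $\delta$. So $f\to f'$ as $\delta\to0$.

By Lemma 2, any $\theta'$ is a weak limit of absolutely continuous $\theta$. As the marginals are fixed and integrable, they can be coupled with $\delta\to0$. This proves density. On an acyclic network, the loading for an absolutely continuous $\theta$ is continuous in $t$ and bounded by total demand, so Brouwer's theorem gives an equilibrium. □

### A.4 Proof of Proposition 2

Here $G_*=G_1$. Put $g_S=\sum_{j\in S}g_j$. By log-concavity, $g_S/g_1$ is nonincreasing on the interval where $g_1>0$. Also, $g_S=0$ to the right of this interval. So there is a $z\in[-\infty,\infty]$ with $g_S\ge g_1$ to its left and $g_S\le g_1$ to its right. By (2),

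$$R(S)=\int\min\{g_1,g_S\}.$$

Take any order of the alternatives, with initial segments $S_l$. Give the $l$-th alternative the density $\min\{g_1,g_{S_l}\}-\min\{g_1,g_{S_{l-1}}\}$. This is at most its own density, and the sum over $l$ is $g_1$. By Lemma 1, the corresponding greedy vertex of the base polytope is attained with $X_J\sim G_1$.

Every vertex is of this form, so mixtures attain every $p$ satisfying (4) with $\mathbb EX_J=-\rho_1$. No smaller value is possible, since $X_J\ge X_1$.

In the exponential case, $g_j=e^{-(\rho_j-\rho_1)/\sigma}g_1$ wherever $g_1>0$. Hence $R(S)=\min\{1,\sum_{j\in S}e^{-(\rho_j-\rho_1)/\sigma}\}$, and the inequalities for singletons imply the others. □

### A.5 Proofs of Theorem 2 and Corollaries 1 and 2

Fix the potentials and put $X_a=\tilde\epsilon_a-\rho_a$. Definition 1 asks, at each node, for a choice pair with $J\sim p_i$ and $\mathbb EX_J=0$. The laws $\theta_{id}$ can be selected separately. By Theorem 1, such a pair exists if and only if (4) holds, $U(p_i)\ge0$ and $L(p_i)\le0$. These are (W1), (W2) and (W3).

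Moreover, $0=\mathbb EX_J\ge\mathbb EX_a=-\rho_a$. Proposition 2 gives the last assertion of the theorem. It also gives Corollary 1, since $H_i=-\sigma_i\sum_ap_a\ln p_a$ for exponential errors.

For Corollary 2, convexity, $\rho\ge0$ and (W2) give

$$\sum_a\int_{\bar f_a}^{f_a}\tau_a(s)\,ds\le t\cdot(f-\bar f)=\sum_d\rho^d\cdot(x^d-\bar x^d)\le\sum_{i,d}n_i^dH_i^d(p_i^d).\qquad\square$$

### A.6 Proof of Theorem 3

**Part (a).** Round the logarithmic right sides of (5) upward by at most $\eta/2$ and solve the linear program. If it is infeasible, then $p\notin\mathcal E$ and we reject.

Otherwise we accept. To justify this, let $\rho_{\min}$ be the least reduced cost at a node, and replace each $\rho_a$ there by

$$\max\{\rho_{\min},\rho_a-\eta/2\}-\min\{\rho_{\min},\eta/2\}.$$

This changes $t_a$ by at most $\eta$, and the first two inequalities of (5) now hold exactly. If $\rho_{\min}\ge\eta/2$, all reduced costs fell by at least $\eta/2$, so the third holds. If not, their new minimum is zero, and the third follows from the second.

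**Part (b).** We reduce from 3-SAT. Every node has unit demand and every link has positive probability. We may prescribe arbitrary rational costs, for two reasons. In an acyclic network, a shift of potentials makes all costs positive without changing the reduced costs. The functions $\tau_a(s)=t_a(1+s/f_a)/2$ then realize these costs at the given flow.

At a node with no incoming link, only (W1) matters. Indeed, its own potential does not affect (W1), and can be set to satisfy (1).

Put $\ell=\ln2$ and let $\delta>0$ be a small constant. We use five constructions.

*Interval constraints.* A new node with two links of scale $\sigma$ and probability $1/2$, leading to $y$ and to $d$, imposes $|t_1+w_y-t_2|\le\sigma\ell$. So we can confine $w_y$ to an interval whose endpoints are as close as we wish to given values.

*Literals.* Each literal has a node with two links to $d$, each of cost $t$, scale $\sigma$ and probability $1/2$. By (5), its potential can be any point of $[t-\sigma\ell,t]$. Choose this interval to contain $[0,\ell]$ and to lie in $[-\delta,\ell+\delta]$. Potential $0$ will mean true, and $\ell$ false. Let $u,v$ be the potentials of a variable and of its negation.

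*First constraint on $(u,v)$.* A new node has a link to each of the two literals, with cost $1$, scale $1$ and probability $5/12$. It also has a link to $d$, with cost $0$, scale $2$ and probability $1/6$. After a common shift, the three survival functions at $z$ are $e^{-u}y^2$, $e^{-v}y^2$ and $y$, each capped at one, where $y=e^{-z/2}$. At $y=1/3$, (W1) implies

$$e^{-u}+e^{-v}\ge3/2.\tag{12}$$

Conversely, (W1) holds when $\{u,v\}=\{0,\ell\}$. Its right side is then $\min\{1,y\}$. For $y\le1/6$, the third link alone supplies this amount. For $y\ge1/6$, the left side is

$$\min\Big\{y+\tfrac32\big(y-\tfrac13\big)^2,\ \ y+\tfrac12(1-y)^2+\tfrac1{12},\ \ 1\Big\}.$$

*Second constraint on $(u,v)$.* A new node $k$ has links to the two literals, with scales $\sigma$ and $2\sigma$ and probability $1/2$ each. Take $\sigma\ge\max\{5,9/(4\delta)\}$. The negatives of the perceived costs to $d$ are $\alpha+\sigma Z_1$ and $\beta+2\sigma Z_2$, where

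$$\alpha=-t_1-u-\sigma,\qquad\beta=-t_2-v-2\sigma,$$

and $Z_1,Z_2$ are standard exponential. Put $\Delta=(\alpha-\beta)/\sigma$. Choose $t_1,t_2$ so that $0\le\Delta-\ell\le3/\sigma$ whenever $|u-v|\le1$.

The expected maximum is smallest when the maximum has law $G_*$, as it does for $Z_1=Z_2$. It then equals $\alpha+\sigma+\sigma e^{-\Delta}$.

This value is attainable with probabilities $(1/2,1/2)$. To see this, subtract $\beta$ and divide by $\sigma$. Then $G_*$ has density $g_1=e^{\Delta-x}$ on $(\Delta,2\Delta)$ and density $g_2=e^{-x/2}/2$ beyond $2\Delta$. On $(\Delta,2\Delta)$ we have $g_2\le g_1$. Assign to the second link all mass beyond $2\Delta$ and any fraction of $g_2$ on $(\Delta,2\Delta)$. By Lemma 1, its probability can be any number in $[e^{-\Delta},e^{-\Delta/2}]$. This interval contains $1/2$, since $\ell\le\Delta\le2\ell$.

Now expand $e^{-\Delta}$ at $\ell$, using $0\le e^{-s}-1+s\le s^2/2$ for $s\ge0$. The largest admissible $w_k$ lies between $(u+v)/2+C-\delta$ and $(u+v)/2+C$, where $C$ does not depend on $u,v$. Confine $w_k$ to an interval with lower endpoint in $C+\ell/2-[\delta,2\delta]$ and upper endpoint above $C+\ell/2$. This permits $\{u,v\}=\{0,\ell\}$ and forces

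$$u+v\ge\ell-4\delta.\tag{13}$$

*Clauses.* Each clause has a node with links of cost $0$, scale $1$ and probability $1/3$ to its three literals. Literal potentials differ by less than $\ln3$. So by (5), the least admissible potential of this node is their mean minus $\ln3$. Confine it to an interval with lower endpoint below $-2$ and upper endpoint in $[0.7\ell,0.8\ell]-\ln3$.

A satisfying assignment meets all these constraints, since the mean in each clause is at most $2\ell/3$.

For the converse, first set $\delta=0$ in the necessary conditions. Then $u,v\in[0,\ell]$, and (12) and (13) give $(1-e^{-u})(1-e^{-v})\le0$. Hence $\{u,v\}=\{0,\ell\}$. By compactness, we can fix $\delta>0$ so that the necessary conditions force $(u,v)$ to within $\ell/20$ of $(0,\ell)$ or $(\ell,0)$. Changing costs by $\eta$ weakens each necessary condition by $O(\eta)$. For a small constant $\eta$, the distance is therefore at most $\ell/10$, and each clause has mean less than $0.9\ell$. Rounding the potentials gives a satisfying assignment.

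**Part (c).** We reduce from MAX-CUT on a graph with $M$ edges. Each vertex becomes a node with two links of free flow cost $1$ to $d$. Each ordered pair $(u,v)$ of adjacent vertices becomes an origin with unit demand. It has a link of free flow cost $2$ to $u$ and one of free flow cost $1$ to $v$. Every cost function has slope $\gamma/(2M)$, so congestion adds at most $\gamma$ to a link.

Let $p_{uv}$ be the probability of the costlier link at origin $(u,v)$. Total travel time is $4M+\sum p_{uv}+O(\gamma M)$. By (5), $w_v\in[1-\ell,1+\gamma]$ and

$$p_{uv}+p_{vu}\le2e^{\gamma-1}\cosh(w_u-w_v).$$

The sum of these bounds is convex in $w$, so it is largest at a corner of the box. Since $\cosh\ell=5/4$, total travel time is at most

$$4M+\frac{2M}{e}+\frac{\mathrm{maxcut}}{2e}+O(\gamma M).\tag{14}$$

Conversely, take a maximum cut and split the flow equally at each vertex node $v$, whose links then have a common cost $t_v$. Set $w_v=t_v-b_v$, where $b_v\in\{0,\ell\}$ records the side of the cut. For small $\gamma$, the probabilities $p_{uv}=\exp(-1+b_u-b_v-2\gamma)$ satisfy (W1) at the origins. So (14) is attained up to $O(\gamma M)$.

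Take $\gamma$ to be a small constant multiple of $1/M$. Since $1/20<1/(4e)$, the approximate value determines the maximum cut. □

### A.7 Proof of Proposition 3

The inequality $\rho_a\ge0$ is a lower bound on $w_{j(a)}$, and (W2) is a lower bound on $w_i$. Both bounds are nondecreasing in $w$.

Put $c_a=t_a+w_{j(a)}$. The part of (W1) with link $b$ on the right is

$$\sum_a\min\{p_a,\bar F(z+c_a-c_b)\}\ge\bar F(z)\quad\text{for all }z.$$

This condition is closed and holds when $c_b\ge\max_ac_a$. It is preserved when $c_b$ increases or another $c_a$ decreases. It is therefore a nondecreasing, lower semicontinuous lower bound on $w_{j(b)}$, possibly equal to $-\infty$. Let $T_j$ be the maximum of all these bounds on $w_j$, including for $j=d$.

Let $s$ be the shortest path distances. Any solution satisfies $w\le s$, because $\rho\ge0$. It also satisfies $w\ge w^{(0)}$, by iterating (W2) along the absorbing chain. Monotonicity then gives $w^{(k)}\le w\le s$ for all $k$.

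Conversely, iterates bounded by $s$ converge to some $w$ with $w_d=0$. Lower semicontinuity gives $T(w)\le w$. □

### A.8 Proofs of Theorem 4 and Corollary 3

The main difficulty is that a copula witnessing $r\in Q_i^d$ may witness other vectors too, and the network need not select $r$. We first remove this ambiguity. Fix a node and a probability vector $p>0$. Let $Q$ be the set of $r$ for which $\tilde\epsilon-r$ admits a choice pair with $J\sim p$ and $\mathbb EX_J=0$.

**Lemma 3.** *Under A4, $Q$ is nonempty and compact. For a dense set of $r\in Q$, there is a full law under which $r$ is the only vector giving choice probabilities $p$ and expected maximum zero.*

*Proof.* If $m=1$, then $Q=\{0\}$. Let $m\ge2$. The vector $r_j=F_j^{-1}(1-p_j)$ satisfies (4), and a common shift puts it in $Q$. The set $Q$ is bounded, because $r\ge0$ and $p\cdot r\le H(p)$. It is closed by weak compactness of the laws of $(\tilde\epsilon,J)$ and uniform integrability. Fix $r\in Q$.

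*Step 1: the constraints on $p$ can be made strict.* Let $G_j$ be the law of $\tilde\epsilon_j-r_j$ and put $q_j=G_j^{-1}(1-p_j)$. For $0<\gamma<1$, let $r'=r+\gamma q$, and mark the corresponding objects with a prime. Thus $q'_j=(1-\gamma)q_j$.

We claim that $R'(S)>p(S)$ for every nonempty proper $S$. It suffices to show, for each $k\notin S$, that

$$D(z)=\sum_{j\in S}\big(\bar G'_j(z)-p_j\big)+G_k'(z)$$

has a positive infimum. Since $D$ is continuous with positive limits at $\pm\infty$, we only need $D(z)>0$ at each $z$.

If $z\ge q'_k$, this follows from $G'_k(z)\ge1-p_k\ge p(S)$ and $\bar G'_j(z)>0$.

If $z<q'_k$, let $S'=\{j\in S:q'_j\le z\}$. The terms with $j\in S\setminus S'$ are positive, so we may assume $S'\ne\emptyset$. Put $y=z+\gamma q_k$. For $j\in S'$ we have $q_j\le z+\gamma q_j<y$, and so $\bar G'_j(z)>\bar G_j(y)$. Therefore

$$D(z)>\sum_{j\in S'}\bar G_j(y)+G_k(y)-p(S')\ge R(S')-p(S')\ge0.$$

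*Step 2: $L(p)$ and $U(p)$ are continuous in $r$ on the set where (4) holds.* This is clear for $U$. Define $L_K$ and $\Psi_K$ like $L$ and $\Psi$, with $x$ truncated to $[-K,K]$. Then $|L-L_K|\le\sum_j\mathbb E(|X_j|-K)^+$, which tends to zero locally uniformly in $r$. So it suffices to treat

$$L_K=\sup_c\{c\cdot p-\Psi_K(c)\}.$$

Suppose that the entries of $c$ on a set $S$ exceed all the others by more than $2K$. For $s$ in the resulting gap, the level set in (3) is $S\times\mathbb R$. Lowering these entries until they exceed the others by $2K$ therefore lowers $\Psi_K$ at rate $R(S)$. It lowers $c\cdot p$ at rate $p(S)\le R(S)$. A common shift of $c$ has no effect on the objective. Hence the supremum can be restricted to $c\in[0,2mK]^m$.

On this box, $\Psi_K$ is continuous in $r$, uniformly in $c$. Indeed, by (2), $R(B)$ changes by at most $2\sum_j\|g_j-g'_j\|_1$ for every $B$. So $L_K$ is continuous.

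*Step 3: a full law attains $p$ exactly.* By Step 2, the set $\mathcal K$ for $r'$ contains a point $(p,v)$, where $v\to0$ as $\gamma\to0$. By Step 1, $p$ lies in the relative interior of the projection of $\mathcal K$. The fiber over $p$ therefore meets the relative interior of $\mathcal K$, and does so arbitrarily close to $(p,v)$.

The points attained by full laws form a convex set, which is dense in $\mathcal K$ by Lemma 2. It thus contains the relative interior of $\mathcal K$. (For these facts, see Rockafellar, 1970, Theorems 6.1, 6.3 and 6.6.) So a full law attains some $(p,v')$ with $v'$ close to $v$. Adding $v'$ to all entries of $r'$ gives a point of $Q$ close to $r$, witnessed by this law.

*Step 4: uniqueness.* Suppose that $r^1$ and $r^2$ both give $p$ under a full law. Let $S$ be the set where $r^1-r^2$ is largest, and suppose that $S$ is proper. Consider

$$\max_{j\in S}(\epsilon_j-r^1_j)-\max_{j\notin S}(\epsilon_j-r_j^1).$$

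This function takes both signs on the open box supporting the errors, because $p>0$. By connectedness, it falls in every interval $(-\gamma,0)$ with positive probability. Replacing $r^1$ by $r^2$ raises it everywhere by at least a positive constant. So $\mathrm P(J\in S)$ strictly increases, a contradiction. Hence $r^1-r^2$ is constant, and equal expected maxima make it zero. □

We now prove the theorem. The quadratic form in (6) is positive definite on $\mathcal C$. Otherwise some nonzero $y\in\mathcal C$ has $\sum_dy^d=0$, and adding a small multiple of $y$ to $\bar x$ contradicts uniqueness. So $\Pi$ is well defined and linear, and its first order conditions show that it is symmetric.

Take any sequence of equilibria with $\lambda\to0$, and put $\kappa=\lambda\max_{i,d}\sum_{a:\,i(a)=i}\mathbb E|\tilde\epsilon_a^d|$.

*Convergence.* We have $\rho\ge0$ and $p_i\cdot\rho_i=\lambda\mathbb E\tilde\epsilon_J\le\kappa$. Also, $\bar\rho\ge0$ and $\bar x\cdot\bar\rho=0$. By (10),

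$$(f-\bar f)\cdot(t-\bar t)\le\kappa\|f\|_1.\tag{15}$$

As after (11), $f\to\bar f$. Every limit point of $x$ is a feasible flow with total $\bar f$, and hence is a Wardrop equilibrium. So $x\to\bar x$.

Let $s(t)$ be the shortest path distances under $t$. Since $\rho\ge0$, we have $w\le s(t)$. Every node has a link with $\rho_a\le\kappa$. For small $\lambda$, the potential falls along this link by at least $\underline t-\kappa>0$. Following these links thus reaches $d$ without a cycle, which gives $w\ge s(t)-|N|\kappa$. Hence $w\to\bar w$ and $\rho\to\bar\rho$.

*Unused links.* At a used node, $p_i\to\bar p_i$. So $r=\rho/\lambda$ is bounded on used links. Let $a$ be an unused link and $b$ a used link at this node. By regularity, eventually $\rho_a-\rho_b\ge2c_0$ for a constant $c_0>0$. Since the errors are integrable,

$$p_a\le\mathrm P(|\tilde\epsilon_a|\ge c_0/\lambda)+\mathrm P(|\tilde\epsilon_b|\ge c_0/\lambda)=o(\lambda).$$

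At every node,

$$w_i\ge\underline t-\kappa+\sum_ap_aw_{j(a)}.\tag{16}$$

As $w$ is bounded, the expected number of steps to $d$ is bounded from every node. The first unused link taken by any user leaves a used node. So the total flow on unused links is $o(\lambda)$.

*Linearization.* It follows that $x-\bar x=y+o(\lambda)$ for some $y\in\mathcal C$. For any fixed $y'\in\mathcal C$, potentials cancel and $\bar\rho$ vanishes on used links. Therefore

$$\lambda\,r\cdot y'=\sum_a(t_a-\bar t_a)\sum_dy'^d_a=\sum_a\tau'_a\Big(\sum_dy^d_a\Big)\Big(\sum_dy'^d_a\Big)+o(\|y\|)+o(\lambda).$$

Comparing with the first order conditions of (6) gives $y=\lambda\Pi r+o(\|y\|)+o(\lambda)$. Since $r$ is bounded,

$$x-\bar x=\lambda\Pi r+o(\lambda).\tag{17}$$

*Every limit lies in the stated set.* Pass to a subsequence along which $r$ and the laws of $(\tilde\epsilon,J)$ converge at each used node. In the limit, $J$ has law $\bar p_i$ and maximizes $\tilde\epsilon_a-r_a$ over the used links. An unused link $a$ adds at most $\mathbb E(\tilde\epsilon_a-\tilde\epsilon_b-2c_0/\lambda)^+\to0$ to the expected maximum. By uniform integrability, the limiting expected maximum over used links is zero. Thus the limit of $r_i^d$ lies in $Q_i^d$, and (17) gives one half of the Hausdorff convergence.

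*Existence for absolutely continuous $\theta$.* Let $\kappa\le\underline t/2$. Fix $K>\|\bar f\|_\infty+1$, and let $\hat s$ be the shortest path distances for the costs $\tau_a(K)$. Consider the box

$$\tau_a(0)\le t_a\le\tau_a(K),\qquad0\le w\le\hat s,\qquad0\le n\le K'.$$

The choice probabilities $p(t,w)$ are continuous on it, since ties have probability zero. Put $x_a=n_{i(a)}p_a$ and $f=\sum_dx^d$. Replace $w$ by the right side of (1), $t_a$ by $\tau_a(\min\{K,f_a\})$, and $n_i$ by $\min\{K',h_i+\sum_{j(a)=i}x_a\}$. This maps the box continuously into itself, so it has a fixed point.

At the fixed point, (16) holds. Hence $p$ is a routing, with at most $2\|\hat s\|_\infty/\underline t$ expected steps from any node. The truncated node flows are at most the true node flows of $p$, so the cap $K'$ is inactive when it is large. We thus have an equilibrium for the costs $\tau_a(\min\{K,\cdot\})$. The argument from (15) applies to these costs too, and gives $f_a<K$ for small $\lambda$. So $p$ is an equilibrium for the original costs.

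*Every point of the stated set is a limit.* At each used node, take a vector $r_i^d$ from the dense set in Lemma 3, together with its full law. Let all remaining errors be independent. This $\theta$ is absolutely continuous, so it has an equilibrium for all small $\lambda$.

By the subsequence argument above and the uniqueness in Lemma 3, $\rho/\lambda$ converges to the chosen $r$ on used links. By (17), $(f-\bar f)/\lambda\to\sum_d(\Pi r)^d$. Density and compactness give the other half of the Hausdorff convergence. Finally, $c\cdot\sum_d(\Pi r)^d=\pi\cdot r$ by symmetry of $\Pi$, which proves (7).

*Corollary 3.* By Proposition 2, every $Q_i^d$ contains zero. At a node with at least two used links, it contains all small $r\ge0$. This is because $H_i(\bar p_i)>0$, and $R(S)\to1$ for nonempty $S$ as $r\to0$.

Take $d$ with $\pi^d\ne0$. The links used for $d$ form an acyclic graph. Consider the first node, in a topological order, that has a nonzero outgoing entry of $\pi^d$. Since $\pi^d$ is a circulation, these entries sum to zero and so have both signs. The coefficient of $\lambda$ in (7) is therefore positive for both $c$ and $-c$. □

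## References

S. D. Ahipaşaoğlu, U. Arıkan, and K. Natarajan. Distributionally robust Markovian traffic equilibrium. *Transportation Science*, 53(6), 2019.

T. Akamatsu. Cyclic flows, Markov process and stochastic traffic assignment. *Transportation Research Part B*, 30(5), 1996.

J.-B. Baillon and R. Cominetti. Markovian traffic equilibrium. *Mathematical Programming*, 111, 2008.

T. Bedford and I. Meilijson. A characterization of marginal distributions of (possibly dependent) lifetime variables which right censor each other. *Annals of Statistics*, 25(4), 1997.

T. Christensen and B. Connault. Counterfactual sensitivity and robustness. *Econometrica*, 91(1), 2023.

M. Crowder. On the identifiability crisis in competing risks analysis. *Scandinavian Journal of Statistics*, 18(3), 1991.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

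M. Fosgerau, E. Frejinger, and A. Karlstrom. A link based network route choice model with unrestricted choice set. *Transportation Research Part B*, 56, 2013.

P. A. Haile, A. Hortaçsu, and G. Kosenok. On the empirical content of quantal response equilibrium. *American Economic Review*, 98(1), 2008.

T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73(2), 1976.

L. Lin, L. Sun, and R. Wang. Optimal transport and risk measurement for order statistics. arXiv:2611.39372, 2026.

H. S. Mahmassani and G.-L. Chang. On boundedly rational user equilibrium in transportation systems. *Transportation Science*, 21(2), 1987.

T. Mai, M. Fosgerau, and E. Frejinger. A nested recursive logit model for route choice analysis. *Transportation Research Part B*, 75, 2015.

G. D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26(4), 1981.

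V. K. Mishra, K. Natarajan, D. Padmanabhan, C.-P. Teo, and X. Li. On theoretical and empirical aspects of marginal distribution choice models. *Management Science*, 60(6), 2014.

K. Natarajan, M. Song, and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 55(3), 2009.

A. Norets and X. Tang. Semiparametric inference in dynamic binary choice models. *Review of Economic Studies*, 81(3), 2014.

Y. Oyama, Y. Hara, and T. Akamatsu. Markovian traffic equilibrium assignment based on network generalized extreme value model. *Transportation Research Part B*, 155, 2022.

D. Padmanabhan, S. D. Ahipaşaoğlu, A. Ramachandra, and K. Natarajan. Extremal probability bounds in combinatorial optimization. arXiv:2109.01591, 2021.

A. V. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. *Proceedings of the National Academy of Sciences*, 73(1), 1976.

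R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

R. L. Tobin and T. L. Friesz. Sensitivity analysis for equilibrium network flow. *Transportation Science*, 22(4), 1988.

J. Wardrop. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers*, II(1), 1952.

R. Yao and K. Zhang. Perturbed utility Markovian traffic equilibrium: theory and computation. arXiv:2607.09568, 2026.
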